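\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{Dimension-free error estimates for ReLU networks with a local connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally connected networks are often applied to inputs so large that no hidden unit sees more than a small part of them. We estimate their uniform approximation error from above and below, for an arbitrary continuous target, with constants independent of the input dimension. The error at depth $L$ is governed by a modulus $\Omega(t)$ that measures the interaction between sets of input sites more than $t$ apart. It is at least $\Omega(2L)/4$ and at most a constant times $\int_{L/16}^\infty\Omega(t)\,dt/t$. The integral is sharp for every modulus, and among graphs of bounded degree the estimate holds exactly on the doubling ones. For Lipschitz targets the number of channels is also independent of the input dimension. A fully connected network can be made local within the same error, up to any tolerance, with an overhead per site that is polynomial in the receptive field.
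\end{abstract}

\section{Introduction}
The success of neural networks on images and signals has prompted a long effort to describe the functions they approximate. One hidden layer of unlimited width approximates every continuous function on a compact set \cite{llps}. For deep fully connected ReLU networks, optimal error estimates on H\"older classes are known \cite{yarotsky,syz}.

Many networks in use, CNNs among them, connect each unit only to nearby units. Zhou proved that deep CNNs are universal \cite{zhou}, and further rates are given in \cite{pv,yfz}. Kang and Moon \cite{km}, whose paper is our starting point, constructed a locally connected ReLU network on $[0,1]^n$ of width $6n(2k+1)^n$. Their error estimate has two terms. One decreases with the depth, and the other is $n\max_j\|\partial_jf\|_\infty/(2k)$.

In all these results some hidden unit sees the whole input. They do not cover the situation in which $n$ is very large while the depth and the number of channels stay fixed. The results we know for that situation assume that the target is built from functions of patches \cite{bietti}, or that it is linear \cite{jl}, or that each output coordinate separately has fading memory \cite{bc}. We ask which targets can be approximated in this situation, and how well, without assuming any such structure. Our contributions are the following.
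\begin{itemize}
\item We prove direct and inverse estimates for locally connected ReLU networks with a linear output layer, with constants independent of $n$. They cover both a single output and one output per site. In particular, the error is $O(L^{-\alpha})$ at depth $L$ if and only if the interaction modulus of the target is $O(t^{-\alpha})$.
\item We show that the local terms can be taken to be averages of restrictions of the target itself. This converts a fully connected network into a local one without exponential width.
\item We show that the dependence on the modulus and the hypothesis on the graph are both sharp. Interactions that tend to zero uniformly are not enough for approximation, even for Lipschitz functions on a path.
\end{itemize}

The closest earlier results come from functional analysis. Kalton and Roberts \cite{kr} proved that a function on $\{0,1\}^n$ with small mixed differences is close to an additive function, uniformly in $n$; see also \cite{cddk,fft}. That theorem concerns binary inputs and interaction range zero. For linear operators, Roe asked whether decay of the interaction between distant sets implies approximability by operators of finite range. The answer is yes on spaces with property A, which include lattices \cite{st,sz}, and no on expanders \cite{ozawa}. Our results answer the corresponding nonlinear question: the implication fails already on paths, and a Dini condition on the modulus is what restores it.

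\subsection{Notations}
Let $V$ be the vertex set of a finite connected graph, $n=|V|$, and let $\rho$ be the graph distance, with $\rho(A,\emptyset)=\infty$. We call the vertices \emph{sites}. Let $\Ball(v,t)$ be the closed ball and $b(t)=\max_v|\Ball(v,t)|$. The graph is \emph{$\lambda$-doubling} if, for each $t>0$, every ball of radius $2t$ can be covered by $\lambda$ balls of radius $t$. Then $b(t)$ grows at most polynomially. Paths are $3$-doubling, and $d$-dimensional grids and tori of any size are doubling with $\lambda$ depending only on $d$.

For $x,z\in[0,1]^V$ and $A\subset V$, let $[x,z]_A$ equal $x$ on $A$ and $z$ elsewhere. We treat two kinds of continuous targets together.
\begin{itemize}
\item In the \emph{scalar case}, $f:[0,1]^V\to\RR$. We set $p=1$ and $\|\cdot\|=|\cdot|$.
\item In the \emph{field case}, $f=(f_v)_v:[0,1]^V\to\RR^V$. We fix $1\le p<\infty$ and set $\|y\|=(n^{-1}\sum_v|y_v|^p)^{1/p}$.
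\end{itemize}
In both cases $\|f\|_\infty=\max_x\|f(x)\|$. Let $\Lip_u$ denote the Lipschitz constant in the variable $x_u$. We put $\Lambda(f)=\sum_u\Lip_uf$ in the scalar case and $\Lambda(f)=\max_v\Lambda(f_v)$ in the field case.

Let $\sigma(s)=\max\{s,0\}$. A \emph{locally connected network} with $L$ hidden layers and $w$ channels computes $h_v^0=x_v$ and
$$
h_v^\ell=\sigma\Big(\sum_{u\in\Ball(v,1)}W^\ell_{vu}h_u^{\ell-1}+\tau^\ell_v\Big)\in\RR^w\quad(1\le\ell\le L),\qquad o_v=a_v\cdot h_v^L+c_v .
$$
Its output is $\sum_vo_v$ in the scalar case and $(o_v)_v$ in the field case. Let $\mathcal F(L,w)$ be the set of these network functions, and let
$$
E_L(f)=\inf\{\|f-g\|_\infty:\ g\in\mathcal F(L,w),\ w\in\mathbb N\}.
$$

For $t\ge0$, the \emph{interaction modulus} of $f$ is
$$
\Omega(f,t)=\begin{cases}
\sup\big|f([y,x]_{A\cup B})-f([y,x]_A)-f([y,x]_B)+f(x)\big|&\text{(scalar case)},\\[2pt]
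\sup\big\|1_B\big(f([y,x]_A)-f(x)\big)\big\|&\text{(field case)}.
\end{cases}
$$
The suprema run over all inputs $x,y$ and all $A,B\subset V$ with $\rho(A,B)>t$. The modulus is nonincreasing in $t$ and vanishes once $t$ reaches the diameter of $V$. Finally, we set
$$
D(f,L)=\sum_{j\ge0}\Omega(f,2^{j-3}L)\le\frac1{\ln2}\int_{L/16}^\infty\Omega(f,t)\frac{dt}t .
$$

\section{Main Results}
Let $\mathcal K$ be a family of disjoint subsets of $V$ of diameter at most $L$, and let $\pi$ be a probability measure on $[0,1]^V$. We call
$$
x\mapsto\sum_{K\in\mathcal K}\int f([x,z]_K)\,d\pi(z)\qquad\text{or}\qquad x\mapsto\sum_{K\in\mathcal K}1_K\int f([x,z]_K)\,d\pi(z),
$$
in the scalar or the field case respectively, an \emph{$L$-patch average} of $f$. Throughout, $C=200\,p\lambda^{12}$.

\begin{thm}\label{thm:local}
Let the graph be $\lambda$-doubling, let $f$ be continuous, and let $L\in\mathbb N$. There is a function $g$, equal to a constant plus a signed sum of at most $2\lambda^4$ $L$-patch averages of $f$, such that
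$$
\|f-g\|_\infty\le C\,D(f,L).
$$
\end{thm}
The proof is in Appendix \ref{sec:local}. The difficulty is that the number of patches grows with $n$, so their errors cannot be added. Nor does the blank background $z=0$ work. The function $\min\{1,\sum_vx_v\}$ lies between $0$ and $1$, but its responses to $m$ disjoint patches on that background can add up to $m$.

\begin{thm}\label{thm:net}
Under the hypotheses of Theorem \ref{thm:local}, put $b=b(L)$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:main}
\tfrac14\,\Omega(f,2L)\le E_L(f)\le C\,D(f,L).
\end{equation}
\item[(b)] For every $k\in\mathbb N$ there is a network function
$$
\tilde f\in\mathcal F\big(L+\lceil\log_2b\rceil+2,\ 2b(k+1)^b\big),
$$
whose hidden layers do not depend on $f$, such that
\begin{equation}\label{eq:two}
\|f-\tilde f\|_\infty\le C\,D(f,L)+\frac{\Lambda(f)}{2k}.
\end{equation}
\item[(c)] Suppose that $f$ is computed by a fully connected ReLU network with $L_0$ hidden layers of width $w_0$. For every $T\in\mathbb N$ there is $\tilde f\in\mathcal F(L+L_0,\max\{b,2\lambda^4Tw_0\})$ such that
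$$
\|f-\tilde f\|_\infty\le C\,D(f,L)+10\lambda^4\Lambda(f)\sqrt{\frac{b\ln(2T)}T}.
$$
\end{enumerate}
\end{thm}

Estimate \eqref{eq:two} has the same two parameters as the estimate of \cite{km}, and its second term is no larger than theirs. The exponent $n$ in the width has been replaced by the size $b$ of one ball. On a $d$-dimensional grid, (c) makes its second term at most $\eta\Lambda(f)$ with $T$ of order $L^d\eta^{-2}$, up to a logarithm. Parts (a) and (b) give the following at once.

\begin{cor}\label{cor}
Consider any family of continuous targets on $\lambda$-doubling graphs of arbitrary sizes, and let $\omega(t)=\sup_f\Omega(f,t)$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, we have $\sup_fE_L(f)=O(L^{-\alpha})$ as $L\to\infty$ if and only if $\omega(t)=O(t^{-\alpha})$ as $t\to\infty$.
\item[(b)] Suppose that $\int_1^\infty\omega(t)\,dt/t<\infty$ and $\sup_f\Lambda(f)<\infty$. For every $\eta>0$, one depth and one number of channels suffice to approximate all members of the family within $\eta$.
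\end{enumerate}
\end{cor}

The next theorem shows that neither the sum in \eqref{eq:main} nor the doubling hypothesis can be removed.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $\omega:[0,\infty)\to[0,\infty)$ be nonincreasing and $L\in\mathbb N$. In both the scalar and the field case,
$$
\sup E_L(f)\ge\frac1{4p}\sum_{j\ge0}\omega(2^{j+3}L),
$$
where the supremum runs over all paths and all continuous $f$ with $\Omega(f,\cdot)\le\omega$.
\item[(b)] For each $\beta\ge1$ there is $c_\beta>0$ with the following property. For every $L\in\mathbb N$ there are a path and a scalar $f$, with $\Lip_vf\le1/n$ for all $v$, such that
$$
\Omega(f,t)\le\big(\log_2(t+2)\big)^{-\beta}\quad(t\ge0),\qquad E_L(f)\ge c_\beta\big(\log_2(L+2)\big)^{1-\beta}.
$$
\item[(c)] Consider a family of graphs of bounded degree. Suppose that $E_L(f)\le C_1D(f,L)$ holds with one constant $C_1$ for all these graphs, all $L$ and all continuous scalar $f$. Then the graphs are $\lambda$-doubling for one $\lambda$.
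\end{enumerate}
\end{thm}
The proof is in Appendix \ref{sec:sharp}. By (a) and \eqref{eq:main}, a bound $\Omega\le\omega$ forces $E_L\to0$ uniformly in $n$ if and only if $\int_1^\infty\omega(t)\,dt/t<\infty$. Part (b) with $\beta=1$ gives targets with $\Lambda(f)\le1$ whose interactions tend to zero uniformly, but for which no single depth brings all the errors below a fixed positive number, whatever the width.

\begin{rmk}
On a discrete torus, the hidden layers in Theorem \ref{thm:net}(b) can use the same weights at every site. Suppose that $f$ is translation invariant (scalar case) or equivariant (field case). Averaging $\tilde f$ over translations does not increase the error, and it makes the output weights equal at all sites. Thus \eqref{eq:two} holds for an ordinary CNN, with global pooling in the scalar case, whose number of parameters is bounded independently of $n$.
\end{rmk}

\section{Proof}
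We deduce Theorem \ref{thm:net} from Theorem \ref{thm:local}. We first treat functions of one patch, and then assemble the network.

\subsection{Input on a single patch}
For $\theta\in[0,1)$ let $\xi(x,\theta)_u=\lfloor kx_u+\theta\rfloor/k$, and define
$$
I_k\phi(x)=\int_0^1\phi(\xi(x,\theta))\,d\theta .
$$
This is linear interpolation on the standard triangulation of the grid, which is also used in \cite{yarotsky}. The operator $I_k$ does not increase $\|\cdot\|_\infty$. If $\phi$ depends only on $x|_K$, then so does $I_k\phi$. If $s$ is the fractional part of $kx_u$, then $\int_0^1|\xi_u-x_u|\,d\theta=2s(1-s)/k\le1/(2k)$. Hence, as in \cite{km},
\begin{equation}\label{eq:interp}
\|f-I_kf\|_\infty\le\Lambda(f)/(2k).
\end{equation}

\begin{lem}\label{lem:hat}
Let $|K|\le b$ and $\psi(y)=\sigma\big(1-\max_{u\in K}\sigma(y_u)-\max_{u\in K}\sigma(-y_u)\big)$. For every function $\phi$ on $[0,1]^K$,
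$$
I_k\phi(x)=\sum_{\mathbf i\in\{0,\dots,k\}^K}\phi(\mathbf i/k)\,\psi(kx-\mathbf i).
$$
The functions $\psi(kx-\mathbf i)$ are units of the last hidden layer of a fully connected ReLU network with $\lceil\log_2b\rceil+2$ hidden layers and width $2b(k+1)^b$.
\end{lem}
\begin{proof}
Put $y=kx-\mathbf i$. We have $\xi(x,\theta)=\mathbf i/k$ exactly when $\max_u\sigma(-y_u)\le\theta<1-\max_u\sigma(y_u)$, and this set has length $\psi(y)$. The first layer computes all $\sigma(\pm y_u)$. For $s,s'\ge0$ we have $\max\{s,s'\}=\sigma(s)+\sigma(s'-s)$, so $\lceil\log_2b\rceil$ further layers give the two maxima without increasing the width. The last layer computes $\psi$.
\end{proof}

\begin{lem}\label{lem:sample}
Let $|K|\le b$, let $\phi:[0,1]^V\to\RR$ be continuous, and let $\kappa=\sum_{u\in K}\Lip_u\phi<\infty$. For every probability measure $\pi$ there are $z_1,\dots,z_T$ and a constant $c$ such that, for all $x$,
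$$
\Big|\int\phi([x,z]_K)\,d\pi(z)-c-\frac1T\sum_{s=1}^T\phi([x,z_s]_K)\Big|\le5\kappa\sqrt{\frac{b\ln(2T)}T}.
$$
\end{lem}
\begin{proof}
We may assume $\kappa>0$. Put $\eta=\sqrt{b\ln(2T)/T}$. The function $\phi([x,z]_K)-\phi([0,z]_K)$ is bounded by $\kappa$ and is $\kappa$-Lipschitz in $x|_K$ for the maximum norm. Draw the $z_s$ independently from $\pi$. By Hoeffding's inequality, its empirical mean at a fixed $x$ differs from its mean by more than $3\kappa\eta$ with probability at most $2(2T)^{-9b/2}$. The grid of mesh $1/T$ in $[0,1]^K$ has at most $(2T)^b$ points, so some sample is good at all of them. Passing to arbitrary $x$ costs at most $\kappa/T\le2\kappa\eta$.
\end{proof}

\subsection{General input}
In a network of depth $L$, the value $o_v$ depends only on $x|_{\Ball(v,L)}$. If $\rho(A,B)>2L$, no such ball meets both $A$ and $B$. So every $\tilde f\in\mathcal F(L,w)$ has $\Omega(\tilde f,2L)=0$, and $\Omega(f,2L)\le4\|f-\tilde f\|_\infty$. This is the lower bound in (a).

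Let $g$ be given by Theorem \ref{thm:local}. In the scalar case, assign each patch to one of its own sites. Then $g=\sum_vg_v$ in the scalar case and $g=(g_v)_v$ in the field case, where $g_v$ is a continuous function of $x|_{\Ball(v,L)}$.

The inputs are nonnegative and pass through $\sigma$ unchanged. Therefore, for $\ell\le L$, a network with $\ell$ layers and $b$ channels can store $x|_{\Ball(v,\ell)}$ at every site $v$.

For (a), use $L-1$ such layers. The units of layer $L$ at $v$ can then apply $\sigma$ to arbitrary affine functions of $x|_{\Ball(v,L)}$. Linear combinations of such units are dense in the continuous functions on the cube \cite{llps}. Hence $E_L(f)\le\|f-g\|_\infty$.

For (b), use $L$ such layers, followed at each site by the network of Lemma \ref{lem:hat} with $K=\Ball(v,L)$. Choose the output weights so that $o_v=I_kg_v$. The network computes $I_kg$, and
$$
\|f-I_kg\|_\infty\le\|f-I_kf\|_\infty+\|f-g\|_\infty .
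$$
Now \eqref{eq:interp} gives \eqref{eq:two}.

For (c), consider one of the at most $2\lambda^4$ patch averages in $g$. In the scalar case, apply Lemma \ref{lem:sample} to $\phi=f$ on each patch. The patches are disjoint, so the numbers $\kappa$ add up to at most $\Lambda(f)$. In the field case, apply the lemma to $\phi=f_v$ for each patch $K$ and each $v\in K$; here $\kappa\le\Lambda(f)$. In both cases the patch average changes by at most $5\Lambda(f)\sqrt{b\ln(2T)/T}$. Each site now has to evaluate at most $2\lambda^4T$ copies of the given network, in which the inputs outside a patch are frozen and absorbed into the biases. This takes $L_0$ layers after the first $L$, and proves (c). \qed

\appendix
\section{Proof of Theorem \ref{thm:local}}\label{sec:local}
We first reduce to inputs supported on well separated clusters. We then separate the clusters by a bounded number of cuts at each scale, choosing cuts across which $f$ is almost additive. Finally we resample independently on the two sides of each cut. This makes all clusters independent, at a cost paid once per cut and not once per cluster.

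Put $r=L/4$ and $\eps(t)=4\Omega(f,t/2)$, so that
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\eps(2^jr)=4D(f,L).
\end{equation}
In the scalar case we may assume $f(0)=0$. For $U\subset V$ define
$$
f^U(x)=f([x,0]_U)\quad\text{(scalar case)},\qquad f^U(x)=1_Uf([x,0]_U)\quad\text{(field case)}.
$$
Then $f^U$ depends only on $x|_U$, and $f^\emptyset=0$, $f^V=f$.

\begin{lem}\label{lem:basic}
If $A,S,B$ are disjoint and $\rho(A,B)>t$, then
\begin{equation}\label{eq:P1}
\|f^{A\cup S\cup B}-f^{A\cup S}-f^{S\cup B}+f^S\|_\infty\le\eps(t).
\end{equation}
If $U_1,\dots,U_m$ are pairwise more than $t$ apart and have union $U$, then
\begin{equation}\label{eq:P2}
\Big\|f^U-\sum_{i=1}^mf^{U_i}\Big\|_\infty\le m^{1/p}\eps(t).
\end{equation}
\end{lem}
\begin{proof}
In the scalar case, \eqref{eq:P1} follows from the definition of $\Omega$. Applying it $m-1$ times with $S=\emptyset$ gives \eqref{eq:P2}.

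In the field case let $R=\{v:\rho(v,B)>t/2\}$. Both $1_R(f^{A\cup S\cup B}-f^{A\cup S})$ and $1_R(f^{S\cup B}-f^S)$ have norm at most $\Omega(f,t/2)$. The set $V\setminus R$ is more than $t/2$ away from $A$, so the same argument applies there with $A$ and $B$ interchanged. This gives \eqref{eq:P1}. The function in \eqref{eq:P2} vanishes outside $U$, and its restriction to each $U_i$ has norm at most $\Omega(f,t)$. Adding $p$th powers gives \eqref{eq:P2}.
\end{proof}

We will use the following consequence of doubling. A ball of radius $at$, $a\ge1$, is covered by $\lambda^{\lceil\log_22a\rceil}$ balls of radius $t/2$. Greedy colouring therefore gives:
\begin{quote}
$(*)$ A set of sites that are pairwise more than $t$ apart can be coloured with $\lambda^{\lceil\log_22a\rceil}$ colours so that distinct sites of equal colour are more than $at$ apart.
\end{quote}

We call $U\subset V$ \emph{sparse} if it is given as a union of nonempty sets, called \emph{clusters}, which have diameter at most $4r=L$ and are pairwise more than $r$ apart.

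\begin{lem}\label{lem:sparse}
The function $f$ is within $\lambda^4\eps(r)$ of a signed sum of at most $2\lambda^4$ functions $f^U$ with $U$ sparse.
\end{lem}
\begin{proof}
Choose a maximal set of centres that are pairwise more than $r$ apart, and assign each site to a centre within distance $r$. Colour the centres by $(*)$ with $a=5$, using $\lambda^4$ colours. Let $A_c$ be the set of sites assigned to centres of colour $c$. Put
$$
V_c=A_1\cup\dots\cup A_c,\qquad S_c=\{v\in V_{c-1}:\rho(v,A_c)\le r\},
$$
with $V_0=\emptyset$. Applying \eqref{eq:P1} to $A_c$, $S_c$ and $V_{c-1}\setminus S_c$, we get
$$
\big\|(f^{V_c}-f^{V_{c-1}})-(f^{A_c\cup S_c}-f^{S_c})\big\|_\infty\le\eps(r).
$$
Now sum over $c$. The sets $A_c\cup S_c$ and $S_c$ are covered by the balls of radius $2r$ about the centres of colour $c$. These balls are more than $r$ apart, so both sets are sparse.
\end{proof}

For the next three lemmas, fix a nonempty sparse set $U$. A \emph{cut} is a union $M$ of clusters of $U$, and its \emph{defect} is
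$$
\delta(M)=\|f^U-f^M-f^{U\setminus M}\|_\infty .
$$
By \eqref{eq:P1}, every cut has defect at most $\eps(r)$. If there is room to move the boundary of the cut, we can do much better. The argument is a version of De Giorgi's device of choosing the best of many parallel slabs.

\begin{lem}\label{lem:cut}
Let $A$ be a nonempty cut, $m\in\mathbb N$ and $t\ge r$. There is a cut $M\supset A$ such that $\rho(K,A)\le15mt$ for every cluster $K\subset M$, and
$$
\delta(M)\le2m^{-1/p}\eps(r)+5\eps(t).
$$
\end{lem}
\begin{proof}
For $i\ge0$ let $Z_i$ be the union of the clusters $K$ with $5ti\le\rho(K,A)<5t(i+1)$. Since $\rho(K,K')\ge|\rho(K,A)-\rho(K',A)|-4r$, we have
\begin{equation}\label{eq:layers}
\rho(Z_i,Z_{i'})>t\qquad\text{if }|i-i'|\ge2 .
\end{equation}
For $0\le i<m$ put
$$
e_i=f^{Z_{3i}\cup Z_{3i+1}}-f^{Z_{3i}}-f^{Z_{3i+1}},\qquad\eta=\min_i\|e_i\|_\infty .
$$
The functions $e_i$ depend on disjoint sets of variables. Hence there is a single $x$ with $\|e_i(x)\|\ge\eta$ for all $i$. There is also a set $J$ of $m'\ge m/2$ indices such that
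$$
\Big\|\sum_{i\in J}e_i(x)\Big\|\ge(m')^{1/p}\eta .
$$
Indeed, in the scalar case we take the indices with the more frequent sign. In the field case we take all indices, because the vectors $e_i(x)$ have disjoint supports.

Let $X=\bigcup_{i\in J}Z_{3i}$ and $X'=\bigcup_{i\in J}Z_{3i+1}$. By \eqref{eq:layers} and three applications of \eqref{eq:P2}, the sum $\sum_{i\in J}e_i$ is within $3(m')^{1/p}\eps(t)$ of $f^{X\cup X'}-f^X-f^{X'}$. The latter has norm at most $\eps(r)$ by \eqref{eq:P1}. Therefore
\begin{equation}\label{eq:eta}
\eta\le2m^{-1/p}\eps(r)+3\eps(t).
\end{equation}

Choose $i$ with $\|e_i\|_\infty=\eta$. Let $Q=Z_{3i}$ and $Q'=Z_{3i+1}$. Let $P$ be the union of the earlier sets $Z_l$ and $P'$ the union of the later ones. Set $M=P\cup Q$. This cut contains $A$ and satisfies the distance condition. Moreover,
\begin{align*}
f^U-f^M-f^{U\setminus M}-e_i
={}&\big(f^{U}-f^{P\cup Q}-f^{Q\cup Q'\cup P'}+f^Q\big)\\
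&+\big(f^{Q\cup Q'\cup P'}-f^{Q\cup Q'}-f^{Q'\cup P'}+f^{Q'}\big).
\end{align*}
By \eqref{eq:layers}, we may apply \eqref{eq:P1} to the triples $(P,Q,Q'\cup P')$ and $(Q,Q',P')$. Each bracket thus has norm at most $\eps(t)$, and \eqref{eq:eta} completes the proof.
\end{proof}

A cut \emph{separates} two clusters if it contains exactly one of them.

\begin{lem}\label{lem:family}
There is a finite list of cuts that separates every pair of distinct clusters and whose defects add up to at most $40p\lambda^8D(f,L)$.
\end{lem}
\begin{proof}
Choose a site $v_K$ in each cluster $K$. Colour these sites by $(*)$ with $t=r$ and $a=25$. The $\lambda^6$ colour classes define cuts of defect at most $\eps(r)$. They separate all pairs with $\rho(v_K,v_{K'})\le25r$.

Now let $j\ge0$ and $s=4^jr$. Choose a maximal set of centres in $V$ that are pairwise more than $s$ apart. Colour it by $(*)$ with $a=125$, using $\lambda^8$ colours. Assign to each cluster $K$ a centre $z_K$ with $\rho(v_K,z_K)\le s$. For each colour $c$ that occurs among the $z_K$, let $A_{j,c}$ be the union of the clusters whose centre has colour $c$. Apply Lemma \ref{lem:cut} to $A_{j,c}$ with $m=2^j$ and $t=2^jr$, and call the resulting cut $M_{j,c}$.

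We claim that these cuts separate every pair with $25s<\rho(v_K,v_{K'})\le100s$. Let $c$ be the colour of $z_K$, so that $K\subset M_{j,c}$. Suppose that also $K'\subset M_{j,c}$. Then $\rho(K',K'')\le15s$ for some cluster $K''\subset A_{j,c}$, and so
$$
\rho(v_{K'},z_{K''})\le15s+8r+s\le24s .
$$
It follows that $\rho(z_K,z_{K''})\le125s$. These centres have the same colour, so they coincide. But then $\rho(v_K,v_{K'})\le25s$, a contradiction.

The intervals $(25\cdot4^jr,100\cdot4^jr]$ cover $(25r,\infty)$, and only finitely many of them are needed. Using $\sum_{j\ge0}2^{-j/p}\le2p$ and \eqref{eq:sum}, we bound the total defect by
$$
\lambda^6\eps(r)+\lambda^8\sum_{j\ge0}\big(2\cdot2^{-j/p}\eps(r)+5\eps(2^jr)\big)\le40p\lambda^8D(f,L).\qedhere
$$
\end{proof}

The last step uses the recombination operator of population genetics; see \cite{rrs}. Duality with measures having equal marginals is used for set functions in \cite{cddk}. We need the minimax theorem in the following form \cite{glicksberg}: if $\Phi$ is continuous on a product $Z\times X$ of compact metric spaces, then
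\begin{equation}\label{eq:minimax}
\min_\pi\max_{x\in X}\int\Phi(z,x)\,d\pi(z)=\max_\mu\min_{z\in Z}\int\Phi(z,x)\,d\mu(x),
\end{equation}
where $\pi$ and $\mu$ run over Borel probability measures.

\begin{lem}\label{lem:recomb}
Suppose that cuts $M_1,\dots,M_N$ separate every pair of distinct clusters, and let $\Delta=\sum_i\delta(M_i)$. Then $f^U$ is within $2\Delta$ of a constant plus an $L$-patch average of $f$.
\end{lem}
\begin{proof}
Write $F=f^U$, regarded as a function on $[0,1]^U$. Let $\mu$ be the joint law of variables indexed by $U$. For a cut $M$ put $T_M\mu=\mu|_M\otimes\mu|_{U\setminus M}$, where the bar denotes a marginal. By induction, $T_{M_i}\cdots T_{M_1}\mu$ is the product of the marginals of $\mu$ on the atoms of the partition generated by $M_1,\dots,M_i$. Consequently
$$
T_{M_N}\cdots T_{M_1}\mu=\bar\mu:=\bigotimes_K\mu|_K,
$$
where $K$ runs over the clusters.

\emph{Scalar case.} The operator $T_M$ preserves the mean of $f^M+f^{U\setminus M}$, so it changes the mean of $F$ by at most $2\delta(M)$. Thus
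\begin{equation}\label{eq:indep}
|\EE_\mu F-\EE_{\bar\mu}F|\le2\Delta\qquad\text{for every }\mu .
\end{equation}
For $z,x,y\in[0,1]^U$ put
$$
\Phi(z,(x,y))=F(x)-F(y)-\sum_K\big(F([x,z]_K)-F([y,z]_K)\big).
$$
Take any law of $(x,y)$, with marginals $\mu_1$ for $x$ and $\mu_0$ for $y$. For $0\le\theta\le1$ let
$$
\pi_\theta=\bigotimes_K\big(\theta\mu_1|_K+(1-\theta)\mu_0|_K\big),\qquad G(\theta)=\EE_{\pi_\theta}F .
$$
The product rule gives
$$
G'(\theta)=\sum_K\EE\big(F([x,z]_K)-F([y,z]_K)\big),
$$
where $z$ has law $\pi_\theta$ and is independent of $(x,y)$. If instead $z$ has law $\int_0^1\pi_\theta\,d\theta$, then by \eqref{eq:indep}
$$
\EE\,\Phi=\big(\EE_{\mu_1}F-G(1)\big)-\big(\EE_{\mu_0}F-G(0)\big)\le4\Delta .
$$
So the right side of \eqref{eq:minimax} is at most $4\Delta$. Hence, for some $\pi$, the function $F(x)-\sum_K\int F([x,z]_K)\,d\pi(z)$ has oscillation at most $4\Delta$. It is therefore within $2\Delta$ of a constant.

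\emph{Field case.} Let $\langle u,y\rangle=n^{-1}\sum_vu_vy_v$, and let $\|\cdot\|_*$ be the dual norm, which is the normalized $\ell^q$ norm with $1/p+1/q=1$. For $u$ supported in $U$ with $\|u\|_*\le1$, put
$$
\Phi(z,(x,u))=\Big\langle u,\ F(x)-\sum_K1_KF([x,z]_K)\Big\rangle .
$$
Take any law $\mu$ of $(x,u)$, and apply the operators $T_{M_i}$ to the pairs $(x_v,u_v)$. The law of each $u_v$ never changes. So $\EE\|u\|_*\le1$ at every stage: for $q<\infty$ the quantity $\EE\|u\|_*^q$ is preserved, and for $q=\infty$ each $|u_v|\le1$ almost surely. The operator $T_M$ preserves the mean of $\langle u,f^M(x)+f^{U\setminus M}(x)\rangle$. As before, it follows that
$$
\big|\EE_\mu\langle u,F(x)\rangle-\EE_{\bar\mu}\langle u,F(x)\rangle\big|\le2\Delta .
$$
Let $z$ be independent of $(x,u)\sim\mu$, and distributed as $x$ is under $\bar\mu$. For each $K$, the pair $(u|_K,[x,z]_K)$ has the law that $(u|_K,x)$ has under $\bar\mu$. Therefore
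$$
\EE\,\Phi=\EE_\mu\langle u,F(x)\rangle-\EE_{\bar\mu}\langle u,F(x)\rangle\le2\Delta .
$$
By \eqref{eq:minimax}, there is $\pi$ such that $\|F(x)-\sum_K1_K\int F([x,z]_K)\,d\pi(z)\|\le2\Delta$ for all $x$.

In both cases, extending $z$ by zero outside $U$ turns the sum over $K$ into an $L$-patch average of $f$.
\end{proof}

We can now prove Theorem \ref{thm:local}. Apply Lemmas \ref{lem:family} and \ref{lem:recomb} to each nonempty sparse set from Lemma \ref{lem:sparse}. The resulting function $g$ has the required form, and
$$
\|f-g\|_\infty\le\lambda^4\eps(r)+2\lambda^4\cdot80p\lambda^8D(f,L)\le200p\lambda^{12}D(f,L).\qquad\square
$$

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
We construct functions $F$ on $\Sigma^V$, where $\Sigma=\{0,1/k,\dots,1\}$, and put $f=I_kF$. This function agrees with $F$ on $\Sigma^V$ and is continuous by Lemma \ref{lem:hat}. For fixed $\theta$ the rounding $\xi$ acts on each coordinate separately. Hence $\Omega(f,t)\le\Omega(F,t)$, where the latter is taken over inputs in $\Sigma^V$.

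Let $\bar F=F$ in the scalar case and $\bar F=n^{-1}\sum_vF_v$ in the field case. Suppose that two laws $\mu,\nu$ on $\Sigma^V$ have the same marginal on every ball of radius $L$. Then each $o_v$ of a network of depth $L$ has the same mean under both, and so
\begin{equation}\label{eq:test}
E_L(f)\ge\tfrac12\,|\EE_\mu\bar F-\EE_\nu\bar F| .
\end{equation}

Our examples are built from empirical entropy. The use of entropy as an almost additive function that is far from additive goes back to Ribe \cite{ribe} and, for vectors, to Kalton and Peck \cite{kp}. For a word $a=(a_v)_{v\in V}$ over any alphabet and $v\in Q\subset V$, put
$$
N(a,Q,v)=|\{u\in Q:a_u=a_v\}|,\qquad\ell(a,Q,v)=\log_2\frac{|Q|}{N(a,Q,v)},
$$
and let $H(a,Q)$ be the mean of $\ell(a,Q,v)$ over $v\in Q$.

\begin{lem}\label{lem:entropy}
(i) Exchanging the letters of two words $a,a'$ on a set $M$ changes $H(a,Q)+H(a',Q)$ by at most $2$.

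(ii) If $a=a'$ on $B$, then $\sum_{v\in Q\cap B}|\ell(a,Q,v)-\ell(a',Q,v)|^p\le(2p)^p|Q|$.
\end{lem}
\begin{proof}
For a uniformly random $v\in Q$, the number $H(a,Q)$ is the Shannon entropy of $a_v$. It exceeds the conditional entropy of $a_v$ given $1_M(v)$ by an amount in $[0,1]$. The exchange preserves the sum of the two conditional entropies, which proves (i).

For (ii), group the sites by letter and use $\log_2y\le py^{1/p}$ for $y\ge1$. This gives
$$
\sum_{v\in Q\cap B}\Big(\log_2\frac{N(a,Q,v)}{N(a,Q\cap B,v)}\Big)^p\le p^p|Q| .
$$
The same bound holds for $a'$, with the same denominators. Now use the triangle inequality.
\end{proof}

In (a) and (b), the graph is a path with $n=2^J$ sites. Let $Q_j(v)$ be the dyadic interval of $2^j$ sites containing $v$. Let $H_j(a)=n^{-1}\sum_v\ell(a,Q_j(v),v)$, which is the mean of $H(a,Q)$ over the dyadic intervals of that length.

\medskip\noindent\textbf{Part (a).}
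Put $c_j=\omega(2^j)-\omega(2^{j+1})$ for $1\le j<J$, and $c_J=\omega(2^J)$. In the scalar and the field case respectively, define
$$
F(x)=\frac12\sum_{j=1}^Jc_jH_j(x),\qquad F_v(x)=\frac1{2p}\sum_{j=1}^Jc_j\,\ell(x,Q_j(v),v).
$$
Let $\rho(A,B)>t$. An interval with $2^j\le t$ sites cannot meet both $A$ and $B$, so such levels contribute nothing to $\Omega(F,t)$. Every other level contributes at most $c_j$. In the field case this is Lemma \ref{lem:entropy}(ii). In the scalar case it is Lemma \ref{lem:entropy}(i), because an exchange on $A$ takes the pair $(x,[y,x]_{A\cup B})$ to $([y,x]_A,[y,x]_B)$. Thus $\Omega(F,t)\le\sum_{2^j>t}c_j\le\omega(t)$.

Let $i$ be the least integer with $2^i\ge2L+1$, so that $2^{i+1}\le8L$, and take $J>i$. Let $\mu$ be uniform on $\Sigma^V$ and $\nu$ uniform on the words of period $2^i$. These laws agree on every ball of radius $L$. As $k\to\infty$, we have $\EE_\mu H_j\to j$ and $\EE_\nu H_j\to\min\{i,j\}$. So the right side of \eqref{eq:test} tends to
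$$
\frac1{4p}\sum_{j=i+1}^Jc_j(j-i)=\frac1{4p}\sum_{j=i+1}^J\omega(2^j).
$$
Letting $J\to\infty$ proves (a).

\medskip\noindent\textbf{Part (b).}
Now the alphabet must stay fixed, and we take $|\Sigma|=2^{16}$. Let $J$ be the least integer with $2^{J/2}\ge16(2L+1)$; then $J\le13\log_2(L+2)$. Let $\mathcal C\subset\Sigma^V$ be the set of words of period $2L+1$. A \emph{labelling} $a$ assigns to each site $v$ a whole word $a_v\in\mathcal C$, whose letter at $v$ we denote by $a_v(v)$. Regarding $a$ as a word over the alphabet $\mathcal C$, define
\begin{equation}\label{eq:F}
F(x)=\min_a\Big(\frac1n|\{v:x_v\ne a_v(v)\}|+\sum_{j=1}^Jj^{-1-\beta}H_j(a)\Big).
\end{equation}
Then $F\ge0$, and constant labellings show that $F=0$ on $\mathcal C$. Changing one letter of $x$ changes $F$ by at most $1/n$. Moving $x_v$ by $h$ changes $\xi(x,\theta)$ for a set of $\theta$ of measure at most $k|h|$. Hence $\Lip_vf\le2^{16}/n$.

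We next bound the modulus. Let $\rho(A,B)>t$ and $i=\lfloor\log_2(t+1)\rfloor$. We may assume $i<J$, since otherwise $A$ or $B$ is empty. Let $M$ be the union of the dyadic intervals of $2^i$ sites that meet $A$. It misses $B$, so an exchange on $M$ takes $(x,[y,x]_{A\cup B})$ to $([y,x]_A,[y,x]_B)$, and back. Take optimal labellings for either pair and exchange them on $M$ as well. The total number of mismatches does not change, and neither does the total of $H_j$ for $j\le i$. For $j>i$ that total changes by at most $2$. Since $\log_2(t+2)\le2(i+1)$, we obtain
$$
\Omega(F,t)\le2\sum_{j>i}j^{-1-\beta}\le4(i+1)^{-\beta}\le2^{\beta+2}\big(\log_2(t+2)\big)^{-\beta}.
$$

Put $\gamma=J^{1-\beta}/16$. We show that few words $x$ have $F(x)<\gamma/2$. Fix such a word and an optimal labelling $a$, and write $N_j(v)=N(a,Q_j(v),v)$. The expression in \eqref{eq:F} is the mean over $v$ of the nonnegative cost
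$$
1_{\{x_v\ne a_v(v)\}}+\sum_{l=1}^Jl^{-1-\beta}\big(l-\log_2N_l(v)\big).
$$
Suppose that $N_j(v)<2^{j/2}$ for some $1\le j\le J$. There are at least $j/4$ integers $l\in[3j/4,j]$. For each of them $N_l(v)\le N_j(v)$, and so $l-\log_2N_l(v)\ge j/4$. The cost of $v$ is then at least $j^{1-\beta}/16\ge\gamma$. A mismatched site also costs at least $\gamma$. It follows that the set
$$
S=\{v:\ x_v=a_v(v)\text{ and }N_j(v)\ge2^{j/2}\text{ for all }0\le j\le J\}
$$
has at least $n/2$ elements.

To each dyadic interval $Q$ of $2^j$ sites attach the list $\{a_v:v\in S\cap Q\}$. It has at most $2^{j/2}$ members, and it is contained in the list of the parent interval. The list of $V$ can be chosen in at most $|\mathcal C|^{2^{J/2}}\le2^n$ ways. Choosing each remaining list as a subset of its parent's list takes at most
$$
\sum_{j\ge0}n2^{-j}\,2^{(j+1)/2}<5n
$$
bits in total. The lists of the single sites determine $S$ and $x|_S$, and the other letters of $x$ take at most $8n$ bits. Thus at most $2^{14n}$ of the $2^{16n}$ words satisfy $F(x)<\gamma/2$.

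Let $\mu$ be uniform on $\Sigma^V$ and $\nu$ uniform on $\mathcal C$. They agree on balls of radius $L$, while $\EE_\mu F\ge\gamma/4$ and $\EE_\nu F=0$. By \eqref{eq:test}, $E_L(f)\ge\gamma/8$. Dividing $f$ by $\max\{2^{16},2^{\beta+2}\}$ proves (b).

\medskip\noindent\textbf{Part (c).}
Let $Q$ be a maximal subset of a ball of radius $8L$ whose sites are pairwise more than $2L$ apart, and let $F(x)=\frac12H(x,Q)$. By Lemma \ref{lem:entropy}(i), $\Omega(F,t)\le1$ for all $t$. Also $\Omega(F,t)=0$ for $t\ge16L$. Hence $D(f,L)\le7$.

Let $\mu$ be uniform on $\Sigma^V$ and $\nu$ uniform on the words that are constant on $Q$. A ball of radius $L$ contains at most one site of $Q$, so \eqref{eq:test} applies. Letting $k\to\infty$, we get $\frac14\log_2|Q|\le7C_1$. By maximality, every ball of radius $8L$ is covered by at most $2^{28C_1}$ balls of radius $2L$.

For $t\ge2$, take $L=\lfloor t/2\rfloor$. Then $2L\le t$ and $2t\le8L$, which gives the doubling condition at scale $t$. For $t<2$ it follows from the bound on the degrees. \qed

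\end{document}
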